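# MEMORY VERSUS COMMUNICATION IN DISTRIBUTED COORDINATE DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how the $N$ coordinate blocks of a smooth convex problem should be placed on clients that store $m$ blocks each, and how many communication rounds the best placement needs. For an arbitrary, possibly overlapping, layout $\mathcal S$ we define a fractional cross-coupling $M(\mathcal S)$. We give a method that needs $\mathcal O(R\sqrt{M(\mathcal S)/\varepsilon})$ rounds, plus a logarithmic term. If no block is stored more than $k$ times, no dimension-free first-order method improves the leading term by more than $\mathcal O(\sqrt k)$. Both bounds hold for every matrix of pairwise couplings and every layout. We then show that the best layout is governed by a semidefinite program with value $\Lambda_m$. Memory $m$ forces $\Omega(R\sqrt{\Lambda_m/(k\varepsilon)})$ rounds, even if a deterministic method redistributes the blocks in every round. Memory $2m$ and $k=\mathcal O(\log N)$ allow $\mathcal O(R\sqrt{\Lambda_m\log N/\varepsilon})$ rounds, on one layout computed in polynomial time. Disjoint partitions can be worse by an arbitrarily large factor. On bounded-degree interaction graphs, the least $k$ at which memory buys an unbounded speed-up is exactly the asymptotic dimension plus one.

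## 1 INTRODUCTION

Coordinate descent is a standard tool for problems that are too large to be handled as a whole (Nesterov, 2012). Its distributed versions give each client a part of the variables. They are used on clusters (Richtárik & Takáč, 2016) and in vertical federated learning (Liu et al., 2022).

Anonymous (2027) recently explained when local computation saves communication in this setting. For a given partition, they measure the interaction between clients by a cross-coupling constant $M$. The accelerated form of their method, PiCS, solves convex problems in $\mathcal O(R\sqrt{M/\varepsilon})$ rounds, where $R$ bounds the distance to a minimizer. They also construct a two-client instance on which no linear-span method is faster.

That theory begins after the partition has been chosen. When the variables are distributed because they do not fit on one machine, this choice is part of the problem, and minimizing $M$ over partitions does not solve it. Suppose that block $i$ interacts only with blocks $i\pm1$, with unit strength. Every nontrivial partition cuts a link, so $M\ge1$ however large the clients are. Clients that store *overlapping* intervals of length $m$, in contrast, can reproduce order $m$ gradient steps in one round.

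Overlap is an old device in domain decomposition (Toselli & Widlund, 2005) and in sparse linear algebra (Leiserson et al., 1997; Demmel et al., 2008). The results there concern particular algorithms, mostly on meshes. The couplings in a learning problem can be dense and of very different strengths. To our knowledge, neither the complexity of a given overlapping layout nor the best layout was known for general couplings.

We therefore ask: given the pairwise couplings and the memory of a client, which blocks should each client store, and how many rounds are then unavoidable?

**Contributions.**

- **Cross-coupling of an arbitrary layout (Section 3).** We define $M(\mathcal S)$, which for partitions reduces to the matrix bound of Anonymous (2027, Lemma 3.5).
- **A method that attains it (Sections 4 and 5).** Clients solve proximal problems with graded penalties, and the server blends their answers. The leading term of the round complexity depends neither on local smoothness nor on the number of clients.
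- **A lower bound for every layout (Section 6).** It matches the upper bound within $\mathcal O(\sqrt k)$ and makes no span assumption. Already for $k=1$, it shows that accelerated PiCS is minimax optimal for each coupling matrix and each partition.
- **The memory–communication trade-off (Section 7).** Our main result, Theorem 7.3, describes the trade-off for every coupling matrix and constructs a near-optimal layout.
- **Comparison with partitions (Section 8).** For symmetric couplings the trade-off is an average of Laplacian eigenvalues. For sparse couplings there is a sharp threshold in the number of copies.

## 2 SETTING AND PRELIMINARIES

**Setting.** We minimize $f(\mathbf x)$ over $\mathbf x=(\mathbf x^{(1)},\dots,\mathbf x^{(N)})$, where $N\ge2$. A block $\mathbf x^{(i)}$ is the smallest unit that can be placed on a client, such as a group of features, and it may have any dimension. We are given a symmetric nonnegative matrix $W\in\mathbb R^{N\times N}$ with zero diagonal.

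**Assumption 2.1.** The function $f$ is convex, twice continuously differentiable and $L$-smooth. It has a minimizer with $\|\mathbf x^\star\|\le R$, and

$$\|\nabla^2_{ij}f(\mathbf x)\|\le W_{ij}\qquad\text{for all }\mathbf x\text{ and all }i\ne j.$$

For example, take a generalized linear model with feature groups $\mathbf A_i$ and a convex loss with second derivative at most $L_\phi$. Then $W_{ij}=L_\phi\||\mathbf A_i|^\top|\mathbf A_j|\|$ is valid, with entrywise absolute values.

A *layout* is a family $\mathcal S=(S_1,\dots,S_n)$ of sets covering $[N]$. Client $c$ stores the blocks in $S_c$, and $C_i=\{c:i\in S_c\}$ is the set of clients that store block $i$. The *memory* of the layout is $\max_c|S_c|$, and its *replication* is $\max_i|C_i|$. Partitions are the layouts of replication one.

In a round, the server sends out an anchor $\mathbf x$. Client $c$ may evaluate $\nabla_if(\mathbf x+\mathbf h)$ for $i\in S_c$ and $\mathbf h$ supported on $S_c$, and it then replies. This is the protocol of Anonymous (2027), with the sets allowed to overlap. Our lower bound permits more general queries.

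**Notation.** Norms are Euclidean or spectral, and $f^\star=f(\mathbf x^\star)$. For $G\succeq0$ with unit diagonal, $W[G]$ is the nonnegative matrix with entries

$$W[G]_{ij}=W_{ij}(1-G_{ij}).$$

We use that the spectral norm is entrywise monotone on nonnegative matrices. We also use that nonzero vectors satisfy

$$1-\Big\langle\frac a{\|a\|},\frac b{\|b\|}\Big\rangle\le\frac{\|a-b\|^2}{2\|a\|\|b\|}.\tag{1}$$

## 3 FRACTIONAL CROSS-COUPLING

A partition either cuts a pair of blocks or keeps it together. With overlap, the responsibility for a block can pass gradually from one client to another, so that each pair is cut only slightly.

**Definition 3.1.** Let $\mathcal G(\mathcal S)$ be the set of matrices $G=\sum_cG_c$ with unit diagonal, where each $G_c\succeq0$ is supported on $S_c\times S_c$. The *fractional cross-coupling* of $\mathcal S$ is

$$M(\mathcal S)=\min_{G\in\mathcal G(\mathcal S)}\|W[G]\|.$$

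The set $\mathcal G(\mathcal S)$ is convex and compact, and the minimum is a semidefinite program. For a partition, $G_{ij}$ must be $0$ across parts and may be $1$ within them. Thus $M(\mathcal S)=\|\mathrm{off}(W)\|$, where $\mathrm{off}$ deletes the entries inside the parts.

**Lemma 3.2.** *The minimum is attained by a Gram matrix $G_{ij}=\langle\xi_i,\xi_j\rangle$ of nonnegative unit vectors $\xi_i\in\mathbb R^n$, with $\xi_i$ supported on $C_i$.*

We regard $\xi_{ic}^2$ as the share of client $c$ in block $i$. Fix these vectors and a number $M>0$ with $M\ge M(\mathcal S)$. Joining the Perron vectors of the irreducible components of $W[G]$ gives a vector $v>0$ with $W[G]v\le Mv$. Define

$$\beta_{ic}=\frac12\sum_jW_{ij}(\xi_{ic}-\xi_{jc})^2\frac{v_j}{v_i},\qquad\text{so that}\qquad\sum_c\beta_{ic}\le M.\tag{2}$$

The next inequality says that the gradient remains almost monotone when it is weighted by the shares of one client. The loss is quadratic in the variation of $\xi_{ic}$, which is why a gradual handover helps.

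**Lemma 3.3.** *Under Assumption 2.1, every client $c$ and all $\mathbf x,\mathbf e$ satisfy*

$$\sum_i\xi_{ic}^2\big\langle\nabla_if(\mathbf x+\mathbf e)-\nabla_if(\mathbf x),\mathbf e^{(i)}\big\rangle\ge-\sum_i\beta_{ic}\|\mathbf e^{(i)}\|^2.$$

## 4 OVERLAPPING PROXIMAL SCHEME

For a center $\mathbf y$ and $\lambda>0$, let $F_{\mathbf y}(\mathbf x)=f(\mathbf x)+\frac\lambda2\|\mathbf x-\mathbf y\|^2$, and let $\mathbf p(\mathbf y)$ be its minimizer. Given an anchor $\mathbf x$, client $c$ minimizes

$$g_c(\mathbf h)=F_{\mathbf y}(\mathbf x+\mathbf h)+\sum_{i:\,\xi_{ic}>0}\frac{\beta_{ic}}{\xi_{ic}^2}\|\mathbf h^{(i)}\|^2\tag{3}$$

over $\mathbf h$ supported on $\{i:\xi_{ic}>0\}$. The extra penalty is large where the client's share fades out. It stops errors in the frozen blocks from spreading through the client's set.

Write $\|\mathbf h\|_c^2=\sum_i\xi_{ic}^2\|\mathbf h^{(i)}\|^2$. It suffices to find $\mathbf h_c$ with

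$$\|\nabla g_c(\mathbf h_c)\|\le\frac\lambda6\|\mathbf h_c\|_c.\tag{4}$$

> **Algorithm 1: One overlapping round**
>
> 1. The server sends out the anchor $\mathbf x$ and the center $\mathbf y$.
> 2. Each client $c$ runs a deterministic solver on (3) and returns $\mathbf h_c$ satisfying (4).
> 3. The server sets $\mathbf x_+^{(i)}=\mathbf x^{(i)}+\sum_c\xi_{ic}^2\mathbf h_c^{(i)}$ for every $i$.

**Lemma 4.1.** *Under Assumption 2.1 and with $\lambda=16M$, Algorithm 1 satisfies*

$$\|\mathbf x_+-\mathbf p(\mathbf y)\|\le\tfrac12\|\mathbf x-\mathbf p(\mathbf y)\|.$$

**Local solvers.** Problem (3) is the sum of an $L$-smooth convex function and a known separable $\lambda$-strongly convex quadratic. The accelerated proximal gradient method (Nesterov, 2013), followed by one proximal gradient step, therefore meets (4) after $\mathcal O\big(\sqrt{1+L/\lambda}\,\log((2+L/\lambda)/\xi_{\min})\big)$ local steps. Here $\xi_{\min}$ is the smallest positive $\xi_{ic}$.

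## 5 ACCELERATED SCHEME

The Moreau envelope $\Phi(\mathbf y)=\min_{\mathbf x}F_{\mathbf y}(\mathbf x)$ is convex and $\lambda$-smooth. It has the same minimizers and minimum as $f$, and $\nabla\Phi(\mathbf y)=\lambda(\mathbf y-\mathbf p(\mathbf y))$. Computing this gradient accurately at each iteration would cost a logarithmic factor. We avoid that factor by random truncation, following Asi et al. (2021) and Carmon et al. (2022).

Let $\mathbf y^0=\mathbf y$, and obtain $\mathbf y^{s+1}$ from Algorithm 1 with anchor $\mathbf y^s$ and center $\mathbf y$. Draw $J$ with $\Pr(J=s)=2^{-s}$ for $s\ge1$, run $J$ rounds, and set

$$\hat{\mathbf g}(\mathbf y)=\lambda\,2^J(\mathbf y^{J-1}-\mathbf y^J).$$

**Lemma 5.1.** *For $\lambda=16M$, this estimator uses two rounds in expectation, satisfies $\mathbb E\hat{\mathbf g}(\mathbf y)=\nabla\Phi(\mathbf y)$, and always obeys $\|\hat{\mathbf g}(\mathbf y)\|\le3\|\nabla\Phi(\mathbf y)\|$.*

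> **Algorithm 2: Accelerated overlapping scheme**
>
> Set $\lambda=16M$ and $\mathbf x_0=\mathbf z_0=0$. For $t=0,\dots,K-1$:
>
> 1. Set $\mathbf y_t=(t\mathbf x_t+2\mathbf z_t)/(t+2)$, and compute $\hat{\mathbf g}_t=\hat{\mathbf g}(\mathbf y_t)$ with a fresh $J$.
> 2. Set $\mathbf x_{t+1}=\mathbf y_t-\frac1{9\lambda}\hat{\mathbf g}_t$ and $\mathbf z_{t+1}=\mathbf z_t-\frac{t+1}{162\lambda}\hat{\mathbf g}_t$.
>
> Output $\hat{\mathbf x}=\mathbf y^{s}$ for the center $\mathbf y=\mathbf x_K$ and $s=\lceil\log_4(1+L/\lambda)\rceil$.

**Theorem 5.2.** *Under Assumption 2.1, Algorithm 2 uses $2K+s$ rounds in expectation, and*

$$\mathbb Ef(\hat{\mathbf x})-f^\star\le\frac{72^2MR^2}{K^2}.$$

*With $M=\max\{M(\mathcal S),\varepsilon/R^2\}$, the expected number of rounds needed for expected error $\varepsilon$ is*

$$\mathcal O\Big(R\sqrt{M(\mathcal S)/\varepsilon}+\log(2+LR^2/\varepsilon)\Big).$$

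## 6 COMMUNICATION LOWER BOUND

We now allow a much larger class of methods. During a round, client $c$ may evaluate $f$ and $\nabla_if$, $i\in S_c$, at adaptively chosen points anywhere in the space. After the round, all information is shared. The layout may change between rounds, and the output may be any function of the transcript.

We call a method *dimension-free* if it makes at most $Q$ queries, and its queries and output have norm at most $Q$. The number $Q$ may depend on everything except the block dimensions. Algorithm 2, stopped after a fixed number of rounds, is of this kind.

**Theorem 6.1.** *Let $\mathcal F$ be any family of sets covering $[N]$, let $k,T\ge1$, and let $L\ge3\|W\|$. Consider a dimension-free method that runs for $T$ rounds, each on a layout of replication at most $k$ whose sets belong to $\mathcal F$. Suppose that either*

*(a) the $T$ layouts are fixed in advance, while the method may be randomized, or*

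*(b) the method is deterministic, while its layouts may be chosen adaptively.*

*Then there is a function $f$ satisfying Assumption 2.1 on which, with probability at least $3/4$,*

$$f(\hat{\mathbf x})-f^\star\ge\frac{M(\mathcal F)\,R^2}{80\,k\,(T+1)^2}.$$

The usual chain construction passes information back and forth between two owners. It fails under overlap, because a client that stores both ends can follow the chain alone. We instead index the hidden directions of a block by *sets of clients*: in round $t$, the direction $(t,B)$ can be discovered only by members of $B$. Each block of the output then defines set functions on the clients. Their Shapley values yield a matrix in $\mathcal G(\mathcal F)$, and the objective gap bounds the cost of this matrix.

**Remark 6.2.** Take $\mathcal F=\mathcal S$. Theorems 5.2 and 6.1 show that every layout of bounded replication has complexity $\Theta(R\sqrt{M(\mathcal S)/\varepsilon})$, apart from the additive logarithm. Markov's inequality turns the expectations in Theorem 5.2 into a fixed round budget with success probability $1/2$.

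## 7 CHOOSING THE LAYOUT

There are exponentially many layouts of memory $m$. We replace all of them by one spectral constraint:

$$\boxed{\Lambda_m=\min\big\{\|W[G]\|:\ 0\preceq G\preceq mI,\ \ G_{ii}=1\text{ for all }i\big\}.}\tag{5}$$

This semidefinite program has size polynomial in $N$. It is a relaxation, and it can be rounded with little loss.

**Lemma 7.1.** *If all sets in $\mathcal F$ have at most $m$ elements, then $M(\mathcal F)\ge\Lambda_m$.*

**Theorem 7.2.** *Let $m\le N$ and let $G$ be feasible in (5). A randomized polynomial-time algorithm finds, with probability at least $1/2$, a layout $\mathcal S$ with memory at most $2m$, replication $\mathcal O(\log N)$ and $\mathcal O((N/m)\log N)$ clients such that*

$$M(\mathcal S)\le\mathcal O(\log N)\,\|W[G]\|.$$

The layout is drawn once, from $W$ alone, and its properties can be checked. It then serves every function satisfying Assumption 2.1.

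**Theorem 7.3 (memory–communication trade-off).** *Fix any $W$, any $1\le m\le N$ and any $L\ge3\|W\|$.*

1. *Consider a method as in Theorem 6.1, with memory $m$, replication $k$ and any number of clients. If it attains error below $\varepsilon$ with probability at least $1/2$ on every $f$ satisfying Assumption 2.1, then*
$$T+1\ge R\sqrt{\frac{\Lambda_m}{80\,k\,\varepsilon}}.$$

2. *On one fixed layout with memory $2m$ and replication $\mathcal O(\log N)$, Algorithm 2 attains expected error $\varepsilon$ with an expected number of rounds*
$$\mathcal O\Big(R\sqrt{\frac{\Lambda_m\log N}{\varepsilon}}+\log\Big(2+\frac{LR^2}\varepsilon\Big)\Big).$$

Thus, with twice the memory, a single layout comes within $\mathcal O(\sqrt{k\log N})$ of every competitor in the leading term.

## 8 COMPARISON TO DISJOINT PARTITIONS

**Symmetric couplings.** Let $0=\nu_1\le\dots\le\nu_N$ be the eigenvalues of the Laplacian $\mathcal L=\mathrm{diag}(W\mathbf 1)-W$.

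**Proposition 8.1.** *If $q=N/m$ is an integer, then $\Lambda_m\ge(\nu_1+\dots+\nu_q)/q$. Equality holds if the permutations preserving $W$ act transitively on the blocks.*

Table 1 evaluates this formula. On the sparse and decaying examples, larger clients give an unbounded gain that no fixed partition can realize. For uniform coupling, memory up to $N/2$ gives no such gain at bounded replication.

*Table 1: Orders of magnitude in units of $R/\sqrt\varepsilon$ rounds, for $2\le m\le N/2$ dividing $N$. Constants depend on $D$ and $\alpha$. The last column gives the optimal complexity up to the factors in Theorem 7.3.*

| Coupling $W$ | Best fixed partition | $\sqrt{\Lambda_m}$ |
|---|---|---|
| Adjacency matrix of a $D$-dimensional torus | $1$ | $m^{-1/D}$ |
| Cycle, $W_{ij}=\mathrm{dist}(i,j)^{-\alpha}$, $\alpha>3$ | $1$ | $m^{-1}$ |
| The same, $\alpha=3$ | $1$ | $m^{-1}\sqrt{\log m}$ |
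| The same, $1<\alpha<3$ | $1$ | $m^{-(\alpha-1)/2}$ |
| $W_{ij}=1/N$ | $1$ | $1$ |

**How many copies are needed?** Consider a class of finite graphs with degrees at most $\Delta$, and let $W$ be the adjacency matrix. We say that replication $k$ *scales* on the class if, for every $\delta>0$, there is a memory $m$ such that every graph in the class has a layout with memory at most $m$, replication at most $k$ and $M(\mathcal S)\le\delta$. By Theorems 5.2 and 6.1, this means exactly that large clients can make the coefficient of $R/\sqrt\varepsilon$ arbitrarily small, uniformly in the size of the problem.

A class has *asymptotic dimension* at most $D$ if the following holds for every $r$. Each of its graphs has a cover by sets whose diameters are bounded in terms of $r$ alone, such that every vertex lies in at most $D+1$ sets and every ball of radius $r$ lies within one set (Gromov, 1993; Bell & Dranishnikov, 2008).

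**Theorem 8.2.** *Replication $k$ scales on a class of bounded-degree graphs if and only if the class has asymptotic dimension at most $k-1$.*

The asymptotic dimension is $1$ for trees and $D$ for $D$-dimensional grids. It is at most $2$ for every class excluding a fixed minor (Bonamy et al., 2024). Hence three copies of each block suffice on all planar graphs of bounded degree. On three-dimensional grids four copies suffice. With three copies, and any fixed memory, every method gains at most a constant factor on sufficiently large grids.

## 9 CONCLUSION

Fractional cross-coupling determines the communication complexity of every layout of bounded replication, and the program (5) describes how far it can be reduced with a given memory.

Several questions remain. Theorem 7.3 loses $\sqrt{k\log N}$ in rounds and a factor of two in memory. The lower bound uses high-dimensional blocks, and it does not cover layouts drawn at random after $f$ is fixed. Finally, $W$ records only the sizes of the interactions, so an individual function can be easier because of cancellations.

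## A RELATED WORK

**Partitioned variables.** The closest work is Anonymous (2027), from which we take the protocol and the idea of a proximal weight proportional to the coupling. Luo et al. (2026) obtain coupling-dependent bounds for saddle problems, with a matching lower bound for gradient-span methods. Both fix a disjoint ownership of the variables. Ding et al. (2025) study how the choice of clusters affects a message-passing Jacobi method.

**Overlapping methods.** Schwarz methods for convex problems are analyzed under abstract decomposition assumptions by Tai & Xu (2002) and Park (2021). Shin et al. (2020) bound their contraction in terms of the graph width of the overlap. Our blending step is that of restricted additive Schwarz (Cai & Sarkis, 1999), with smooth weights. The identity behind Lemma 3.3 is the IMS localization formula (Cycon et al., 1987). What we add is the penalty in (3), which gives a contraction independent of $L$ and of the replication.

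**Lower bounds.** Pebbling bounds (Hong & Kung, 1981) relate memory to communication for a prescribed computation. Arjevani & Shamir (2015) prove round lower bounds for distributed optimization with a chain split between two owners. We borrow the use of random directions and a flat region from Woodworth & Srebro (2016), and the integral formula for the Shapley value from Owen (1972).

**Other tools.** Lemma 5.1 uses the single-term estimator of Rhee & Glynn (2015). Acceleration under relative noise is due to Vaswani et al. (2019). Eigenvalue sums enter graph partitioning with Donath & Hoffman (1973). Gaussian threshold rounding goes back to Karger et al. (1998). Related roundings produce low-energy functions of small support in Raghavendra et al. (2010) and Lee et al. (2014).

## B PROOFS FOR SECTION 3

**Proof of Lemma 3.2.** Let $G=\sum_cG_c$ be optimal, and put $\xi_{ic}=\sqrt{(G_c)_{ii}}$. These are nonnegative unit vectors with the required supports, so their Gram matrix $\tilde G$ lies in $\mathcal G(\mathcal S)$. Since $(G_c)_{ij}\le\xi_{ic}\xi_{jc}$, we have $0\le W[\tilde G]\le W[G]$ entrywise. ∎

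**Proof of Lemma 3.3.** Write $\nabla f(\mathbf x+\mathbf e)-\nabla f(\mathbf x)=H\mathbf e$, where $H=\int_0^1\nabla^2f(\mathbf x+s\mathbf e)\,ds$. Then $H\succeq0$, and $\|H_{ij}\|\le W_{ij}$ for $i\ne j$. By the symmetry of $H$, the left side of the claim equals

$$\sum_{i,j}\xi_{ic}\xi_{jc}\langle H_{ij}\mathbf e^{(j)},\mathbf e^{(i)}\rangle+\frac12\sum_{i,j}(\xi_{ic}-\xi_{jc})^2\langle H_{ij}\mathbf e^{(j)},\mathbf e^{(i)}\rangle.$$

The first sum is nonnegative because $H\succeq0$. In the second sum the terms with $i=j$ vanish, and the others satisfy

$$|\langle H_{ij}\mathbf e^{(j)},\mathbf e^{(i)}\rangle|\le\frac{W_{ij}}2\Big(\frac{v_j}{v_i}\|\mathbf e^{(i)}\|^2+\frac{v_i}{v_j}\|\mathbf e^{(j)}\|^2\Big).$$

Summing and using the definition of $\beta_{ic}$ proves the claim. ∎

## C PROOFS FOR SECTION 4

**Proof of Lemma 4.1.** Put $\mathbf p=\mathbf p(\mathbf y)$ and $\mathbf e=\mathbf x-\mathbf p$. Let $\mathbf h_c^\star$ minimize (3) exactly, and put $\mathbf e_c=\mathbf e+\mathbf h_c^\star$. For every block $i$,

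$$\xi_{ic}^2\nabla_iF_{\mathbf y}(\mathbf p+\mathbf e_c)=2\beta_{ic}(\mathbf e^{(i)}-\mathbf e_c^{(i)}).$$

This is the optimality condition when $\xi_{ic}>0$, and both sides vanish otherwise.

Pair this identity with $\mathbf e_c^{(i)}$ and sum over $i$. Since $\nabla F_{\mathbf y}(\mathbf p)=0$, Lemma 3.3 gives

$$\lambda\|\mathbf e_c\|_c^2-\sum_i\beta_{ic}\|\mathbf e_c^{(i)}\|^2\le2\sum_i\beta_{ic}\langle\mathbf e^{(i)}-\mathbf e_c^{(i)},\mathbf e_c^{(i)}\rangle\le\sum_i\beta_{ic}\big(\|\mathbf e^{(i)}\|^2-\|\mathbf e_c^{(i)}\|^2\big).$$

Cancel the common term, sum over $c$, and use (2):

$$\sum_c\|\mathbf e_c\|_c^2\le\frac M\lambda\|\mathbf e\|^2=\frac1{16}\|\mathbf e\|^2.\tag{6}$$

Strong convexity and (4) give $\|\mathbf h_c-\mathbf h_c^\star\|_c\le\|\mathbf h_c-\mathbf h_c^\star\|\le\frac16\|\mathbf h_c\|_c$. Hence

$$\|\mathbf h_c-\mathbf h_c^\star\|_c\le\tfrac15\|\mathbf h_c^\star\|_c\le\tfrac15(\|\mathbf e_c\|_c+\|\mathbf e\|_c).$$

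The shares of each block sum to one. Jensen's inequality in each block, Minkowski's inequality and (6) now give

$$\|\mathbf x_+-\mathbf p\|\le\Big(\sum_c\|\mathbf e+\mathbf h_c\|_c^2\Big)^{1/2}\le\frac65\Big(\sum_c\|\mathbf e_c\|_c^2\Big)^{1/2}+\frac15\|\mathbf e\|\le\frac12\|\mathbf e\|.\qquad∎$$

## D PROOFS FOR SECTION 5

**Proof of Lemma 5.1.** We have $\mathbb EJ=2$. Let $r=\|\mathbf y-\mathbf p(\mathbf y)\|$. Lemma 4.1 gives $\|\mathbf y^s-\mathbf p(\mathbf y)\|\le2^{-s}r$. Thus $\|\mathbf y^{s-1}-\mathbf y^s\|\le3\cdot2^{-s}r$, and $\|\hat{\mathbf g}\|\le3\lambda r$. The expectation is the telescoping sum $\lambda\sum_{s\ge1}(\mathbf y^{s-1}-\mathbf y^s)=\lambda(\mathbf y-\mathbf p(\mathbf y))$. ∎

**Proof of Theorem 5.2.** Put $a_t=t/(162\lambda)$ and $\Gamma_t=a_1+\dots+a_t=t(t+1)/(324\lambda)$. Then $\Gamma_{t+1}\mathbf y_t=\Gamma_t\mathbf x_t+a_{t+1}\mathbf z_t$.

Condition on the past and let $\mathbf g=\nabla\Phi(\mathbf y_t)$. Smoothness, Lemma 5.1 and convexity give

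$$\begin{aligned}
\mathbb E\Phi(\mathbf x_{t+1})&\le\Phi(\mathbf y_t)-\tfrac1{18\lambda}\|\mathbf g\|^2,\\
\tfrac12\mathbb E\|\mathbf z_{t+1}-\mathbf x^\star\|^2&\le\tfrac12\|\mathbf z_t-\mathbf x^\star\|^2-a_{t+1}\langle\mathbf g,\mathbf z_t-\mathbf x^\star\rangle+\tfrac92a_{t+1}^2\|\mathbf g\|^2,\\
\Gamma_{t+1}\Phi(\mathbf y_t)&\le\Gamma_t\Phi(\mathbf x_t)+a_{t+1}f^\star+a_{t+1}\langle\mathbf g,\mathbf z_t-\mathbf x^\star\rangle.
\end{aligned}$$

Multiply the first line by $\Gamma_{t+1}$ and add the other two. Since $81\lambda a_{t+1}^2\le\Gamma_{t+1}$, the potential $\Gamma_t(\Phi(\mathbf x_t)-f^\star)+\frac12\|\mathbf z_t-\mathbf x^\star\|^2$ does not increase in expectation. Therefore

$$\mathbb E\Phi(\mathbf x_K)-f^\star\le162\lambda R^2/K^2.$$

Now let $\mathbf y=\mathbf x_K$ and $r=\|\mathbf y-\mathbf p(\mathbf y)\|$. The function $F_{\mathbf y}$ is $(L+\lambda)$-smooth, so

$$f(\hat{\mathbf x})\le F_{\mathbf y}(\hat{\mathbf x})\le\Phi(\mathbf y)+\frac{L+\lambda}2\,4^{-s}r^2\le\Phi(\mathbf y)+\frac\lambda2r^2.$$

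Moreover $\frac\lambda2r^2=\Phi(\mathbf y)-f(\mathbf p(\mathbf y))\le\Phi(\mathbf y)-f^\star$. The expected error is thus at most $324\lambda R^2/K^2=72^2MR^2/K^2$. ∎

## E PROOFS FOR SECTION 6

### E.1 Shapley values

Given $n$ clients, draw $p\in(0,1)$ with density $1/(\pi\sqrt{p(1-p)})$. Then include each client in a set $A$ independently with probability $p$. We write $\mathbb E_A$ for the full expectation and $\mathbb E_p$ for the expectation given $p$. For a function $u$ on subsets of $[n]$, let

$$\varphi_c[u]=\int_0^1\mathbb E_p\big[u(A\cup\{c\})-u(A\setminus\{c\})\big]\,dp.$$

This is linear in $u$, and it vanishes if $u$ does not depend on whether $c\in A$.

**Lemma E.1.** *We have $\sum_c\varphi_c[u]=u([n])-u(\emptyset)$ and $\|\varphi[u]\|^2\le\pi^2\,\mathbb E_Au(A)^2$.*

*Proof.* The sum of the integrands over $c$ is $\frac d{dp}\mathbb E_pu(A)$, which gives the identity.

Given $p$, the variables $\zeta_c=(\mathbf 1_{c\in A}-p)/\sqrt{p(1-p)}$ are orthonormal, and the $c$-th integrand equals $\mathbb E_p[u\zeta_c]/\sqrt{p(1-p)}$. The inequalities of Bessel, Minkowski and Jensen give

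$$\|\varphi[u]\|\le\int_0^1\frac{(\mathbb E_pu^2)^{1/2}}{\sqrt{p(1-p)}}\,dp\le\pi(\mathbb E_Au^2)^{1/2}.\qquad∎$$

### E.2 The hard instance

Assume $M(\mathcal F)>0$, since otherwise there is nothing to prove. Let $\eta\in(0,1)$ be a small number, fixed in Lemma E.3.

**Weights.** For a probability vector $w$ on $[N]$, the expression $\sum_{i,j}W[G]_{ij}\sqrt{w_iw_j}$ is concave in $w$ and affine in $G$. Its maximum over $w$ is $\|W[G]\|$. The minimax theorem therefore gives a unit vector $v^0\ge0$ with

$$\langle W[G]v^0,v^0\rangle\ge M(\mathcal F)\qquad\text{for all }G\in\mathcal G(\mathcal F).\tag{7}$$

In this appendix, set $v=\sigma\sum_{s\ge0}(W/(2\|W\|))^s(v^0+\eta\mathbf 1)$, with $\sigma>0$ chosen so that $\|v\|^2=R^2/(T+1)$. Then

$$v>0,\qquad Wv\le2\|W\|v,\qquad v\ge\sigma v^0,\qquad\sigma^2\ge\frac{R^2}{4(1+\eta\sqrt N)^2(T+1)}.\tag{8}$$

**Cells.** Let $S_c^t$ and $C_i^t$ describe the layout of round $t$. Delete empty clients, and add idle clients storing one block each, so that $|C_i^t|=k$ for all $i$. For $t=0$, use a copy of the layout of round $1$.

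The *cells* of block $i$ are the triples $(i,t,B)$ with $0\le t\le T$ and $B\subseteq C_i^t$, subject to the identification

$$(i,t,\emptyset)=(i,t+1,C_i^{t+1})\qquad(t<T).\tag{9}$$

We call $(i,0,C_i^0)$ the *source* and $(i,T,\emptyset)$ the *terminal* of block $i$. The mass of a cell $e$ of block $i$ is

$$\mu_e=\sum_{t=0}^T\Pr\big[(i,t,A\cap C_i^t)=e\big]>0,$$

where in term $t$ the set $A$ is drawn from the clients of layout $t$ as in Section E.1. The masses in one block sum to $T+1$. After the members of each $C_i^t$ are numbered $1,\dots,k$, neither the cells nor their masses depend on the layouts.

**Objective.** Give each block dimension $d$, and assign orthonormal vectors $o_e\in\mathbb R^d$ to its cells. At a point $\mathbf x$, the value of a cell of block $i$ is

$$u_e=\frac{\langle o_e,\mathbf x^{(i)}\rangle}{v_i\sqrt{\mu_e}},$$

except that sources have the constant value $1$. Let $u_{i,t}(A)$ be the value of the cell $(i,t,A\cap C_i^t)$.

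Choose an even $C^2$ function $\chi$ with $0\le\chi''\le1$ that vanishes on $[-\eta,\eta]$ and has $\chi''=1$ outside $[-2\eta,2\eta]$. It satisfies

$$\chi(s)\ge\tfrac12(|s|-2\eta)_+^2\ge\tfrac{1-\eta}2s^2-2\eta.\tag{10}$$

Define

$$f=\sum_{t=0}^Tf_t,\qquad f_t(\mathbf x)=\frac12\sum_{i,j}W_{ij}v_iv_j\,\mathbb E_A\,\chi\big(u_{i,t}(A)-u_{j,t}(A)\big).\tag{11}$$

The layer $f_t$ depends on layout $t$ and on no other layout.

**Lemma E.2.** *The function $f$ satisfies Assumption 2.1 with $L=3\|W\|$, and $f^\star=0$.*

*Proof.* The function is convex, $C^2$ and nonnegative. It vanishes when all cells have value $1$. This occurs at $\mathbf x^{(i)}=v_i\sum_e\sqrt{\mu_e}\,o_e$, a point of squared norm $(T+1)\|v\|^2=R^2$.

A displacement $\mathbf h$ changes $u_{i,t}$ by a function $\dot u_{i,t}$ with

$$v_i^2\sum_t\mathbb E_A\dot u_{i,t}^2\le\|\mathbf h^{(i)}\|^2.$$

Since $0\le\chi''\le1$, Cauchy–Schwarz gives $\|\nabla^2_{ij}f\|\le W_{ij}$ for $i\neq j$. In the same way, using (8),

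$$\langle\nabla^2f\,\mathbf h,\mathbf h\rangle\le\frac12\sum_{i,j}W_{ij}v_iv_j\Big(\frac{\|\mathbf h^{(i)}\|}{v_i}+\frac{\|\mathbf h^{(j)}\|}{v_j}\Big)^2\le3\|W\|\|\mathbf h\|^2.\qquad∎$$

### E.3 Points with small terminals are inaccurate

**Lemma E.3.** *There is $\eta>0$, independent of the layouts and of $d$, with the following property. If all terminals have value at most $\eta$ at $\mathbf x$, then*

$$f(\mathbf x)\ge\frac{M(\mathcal F)R^2}{80k(T+1)^2}.$$

*Proof.* Let $\psi_i$ be the vector with entries $\varphi_c[u_{i,t}]$, indexed by pairs $(t,c)$. An entry vanishes unless $i\in S_c^t$, so at most $k(T+1)$ entries are nonzero. By Lemma E.1 and (9), their sum telescopes to the source value minus the terminal value, which is at least $1-\eta$. Hence

$$\|\psi_i\|^2\ge\frac{(1-\eta)^2}{k(T+1)}.$$

Let $G$ be the Gram matrix of the vectors $\psi_i/\|\psi_i\|$. It is a sum of rank-one positive semidefinite matrices supported on the sets $S_c^t\times S_c^t$. Each $S_c^t$ is contained in a member of $\mathcal F$, so $G\in\mathcal G(\mathcal F)$. By Lemma E.1 and (1),

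$$\sum_t\mathbb E_A(u_{i,t}-u_{j,t})^2\ge\frac{\|\psi_i-\psi_j\|^2}{\pi^2}\ge\frac{2(1-\eta)^2}{\pi^2k(T+1)}(1-G_{ij}).$$

Insert this into (11), and use (10), (8) and (7):

$$f(\mathbf x)\ge\frac{(1-\eta)^3}{(1+\eta\sqrt N)^2}\cdot\frac{M(\mathcal F)R^2}{8\pi^2k(T+1)^2}-\eta\|W\|R^2.$$

Since $8\pi^2<80$, the claim holds for small $\eta$. ∎

### E.4 Proof of Theorem 6.1

By (9), every nonterminal cell has a unique name $(j,s,B)$ with $B\ne\emptyset$. Call it *visible* to client $c$ in round $t$ if $s<t$, or if $s=t$ and $c\in B$. All other cells, including the terminals, are *hidden*. For the output, only the terminals are hidden. A query or output is *good* if all cells hidden from it have $|u_e|\le\eta/2$.

**Step 1: a good query reveals no hidden direction.** Consider a good query of client $c$ in round $t$. The layers $f_s$ with $s>t$ involve only hidden cells, so their values and gradients vanish.

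Let $e$ be a hidden cell of a block $i\in S_c^t$. The cell $(i,t,C_i^t)$ is visible, because $c\in C_i^t$. Thus $e$ occurs in no layer before $t$. If it occurs in layer $t$ as $(i,t,A\cap C_i^t)$, then $c\notin A$, again because $c\in C_i^t$. Every cell $(j,t,A\cap C_j^t)$ with which it is compared is then hidden too. All these terms lie in the flat region of $\chi$, so $\nabla_if$ has no component along $o_e$.

**Step 2: a modified run.** In each block, draw the vectors $o_e$ as an independent, uniformly random orthonormal frame. Run the method against the following modified oracle. In round $t$ it answers with $f_0+\dots+f_t$, and it deletes from the partial gradients all components along directions hidden from the querying client.

This oracle uses only layouts that have already been chosen, so it is well defined in case (b) as well. When the run ends, (11) defines $f$. If all queries are good, then Step 1 and induction show that the run coincides with the true run on $f$.

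**Step 3: the modified run is good with high probability.** Fix a round $t$, a client index $c$, and a cell $e$ that is a terminal or has a name $(j,s,B)$ with $s\ge t$ and $B\ne\emptyset$. Only such cells can be hidden in round $t$. Condition on the method's random bits and on all directions except $o_e$. Then $o_e$ is uniform on the unit sphere of a subspace of dimension $d'\ge d-2^k(T+1)$.

List all queries of the rounds before $t$. If $e$ is hidden from $c$ in round $t$, append the queries of $c$ in that round. The cell $e$ is hidden from every listed query. Each query, and the decision to append, therefore depends on $o_e$ only through its inner products with earlier queries in the list.

Project the relevant block of these queries onto the subspace, and apply Gram–Schmidt to obtain $b_1,b_2,\dots$. Given $\langle o_e,b_1\rangle,\dots,\langle o_e,b_{l-1}\rangle$, the rest of $o_e$ is uniform on a sphere of radius at most one in the orthogonal complement. Hence $\mathbb E\langle o_e,b_l\rangle^2\le1/(d'-Q)$. The projection of $o_e$ onto the span of the $b_l$ has expected squared norm at most $(Q+1)/(d'-Q)$. The same argument applies to a terminal, with the list of all queries followed by the output.

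Queries and output have norm at most $Q$, and the number of triples $(t,c,e)$ does not depend on $d$. By Markov's inequality and a union bound, for large $d$ all queries and the output are good with probability at least $3/4$.

**Step 4: conclusion.** In case (a), $f$ does not depend on the random bits. Some fixed choice of frames therefore makes the run good with probability at least $3/4$. In case (b), take any frames for which the run is good. Lemmas E.2 and E.3 finish the proof. ∎

## F PROOFS FOR SECTION 7

**Proof of Lemma 7.1.** For $G=\sum_cG_c\in\mathcal G(\mathcal F)$ and $z\in\mathbb R^N$,

$$\langle Gz,z\rangle\le\sum_c\Big(\sum_{i\in S_c}|z_i|\sqrt{(G_c)_{ii}}\Big)^2\le m\sum_c\sum_iz_i^2(G_c)_{ii}=m\|z\|^2.$$

So $G$ is feasible in (5). ∎

**Proof of Theorem 7.2.** Let $\theta^2=C\log(2N)$ for a large absolute constant $C$, and let $p=\Pr(Z>\theta)$ for a standard normal $Z$. For $\theta\ge2$, the standard bounds on the Gaussian tail give

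$$p\ge\frac{e^{-\theta^2/2}}{4\theta},\qquad\Pr(Z>\theta+1/\theta)\ge\frac p5.$$

Put $n=\lceil\theta^2/p\rceil$. Then $\theta^2\le np\le2\theta^2$, and $n\le8\theta^3e^{\theta^2/2}$ is polynomial in $N$. For $c\in[n]$, draw independent Gaussian vectors $(X_{ic})_{i\in[N]}$ with mean zero and covariance $G$. Set

$$S_c=\{i:X_{ic}>\theta\},\qquad\psi_{ic}=(X_{ic}-\theta)_+.$$

Each of the following statements fails with probability at most $N^2e^{-\Omega(\theta^2)}$.

1. Every $i$ has $|C_i|\le4\theta^2$, and at least $\theta^2/10$ clients have $X_{ic}>\theta+1/\theta$. This follows from Chernoff's bounds.
2. No $X_{ic}$ exceeds $2\theta$. The failure probability is at most $Nne^{-2\theta^2}$.
3. No pair with $G_{ij}\le1/2$ shares a client. For such a pair, $X_{ic}+X_{jc}$ has variance at most $3$. The failure probability is thus at most $N^2ne^{-2\theta^2/3}$.
4. For every ordered pair $(i,j)$, write $X_{jc}=G_{ij}X_{ic}+\sqrt{1-G_{ij}^2}\,Y_c$, with independent standard normal $Y_c$ that are independent of $(X_{ic})_c$. Then $\sum_{c\in C_i}Y_c^2\le8\theta^2$. Indeed, given $(X_{ic})_c$ with $|C_i|\le4\theta^2$, the sum is chi-squared with at most $4\theta^2$ degrees of freedom.

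For large $C$, all four hold with probability at least $1/2$. Assume that they do.

Statement 1 shows that the sets cover $[N]$ with replication at most $4\theta^2$, and that $\|\psi_i\|^2\ge1/10$. Statement 3 and $G\preceq mI$ give

$$\tfrac12|S_c|^2\le\sum_{i,j\in S_c}G_{ij}\le m|S_c|,$$

so the memory is at most $2m$.

Let $\xi_i=\psi_i/\|\psi_i\|$. Fix a pair $(i,j)$, put $\delta=1-G_{ij}$, and suppose first that $\delta\le\theta^{-2}$. For $c\in C_i$, statement 2 gives

$$(X_{ic}-X_{jc})^2\le2\delta^2X_{ic}^2+4\delta Y_c^2\le\delta(8+4Y_c^2).$$

By statements 1 and 4, the sum over $C_i$ is at most $64\theta^2\delta$. The same holds for $C_j$, so $\|\psi_i-\psi_j\|^2\le128\theta^2\delta$. By (1),

$$1-\langle\xi_i,\xi_j\rangle\le640\,\theta^2(1-G_{ij}).$$

This also holds when $\delta>\theta^{-2}$, because the left side is at most one. The Gram matrix of the $\xi_i$ lies in $\mathcal G(\mathcal S)$, so $M(\mathcal S)\le640\theta^2\|W[G]\|$.

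Finally, merge two clients whenever both store at most $m$ blocks. Merging keeps the memory at most $2m$, and it increases neither the replication nor $M(\mathcal S)$. At most $4\theta^2N/m+1$ clients remain. ∎

**Proof of Theorem 7.3.** For the first part, apply Theorem 6.1 and Lemma 7.1 to the family of all sets with at most $m$ elements. For the second, apply Theorem 7.2 to a solution of (5), and then apply Theorem 5.2. ∎

## G PROOFS FOR SECTION 8

**Proof of Proposition 8.1.** Every feasible $G$ satisfies

$$\|W[G]\|\ge\frac1N\langle W[G]\mathbf 1,\mathbf 1\rangle=\frac1N\operatorname{tr}(\mathcal LG).\tag{12}$$

Over $0\preceq G\preceq mI$ with $\operatorname{tr}G=N$, the right side has minimum $(\nu_1+\dots+\nu_q)/q$. A minimizer can be chosen to be a function of $\mathcal L$, by spreading its weight evenly within each eigenspace. It is then invariant under the symmetries of $W$. If these act transitively, $G$ has unit diagonal and $W[G]$ has constant row sums, so (12) is an equality. ∎

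**Entries of Table 1.** On the torus, $\nu_l\asymp(l/N)^{2/D}$ for $l\ge2$.

On the cycle, the eigenvalue at frequency $1\le|l|\le N/2$ is of order

$$\sum_{r\le N/2}r^{-\alpha}\big(1-\cos(2\pi r/b)\big)\asymp b^{-2}\sum_{r\le b/2}r^{2-\alpha},\qquad b=N/|l|.$$

Here the terms with $r>b/2$ contribute $\mathcal O(b^{1-\alpha})$, which the right side absorbs.

For uniform coupling, $\nu_2=\dots=\nu_N=1$. Proposition 8.1 now gives the last column.

In every row $\|W\|=\mathcal O(1)$. In the first four rows, any partition cuts an entry equal to one, so $M(\mathcal S)\ge1$. In the last row, $M(\mathcal S)\ge\Lambda_m\ge1/2$. Remark 6.2 gives the middle column.

**Proof of Theorem 8.2.** Suppose that the asymptotic dimension is at most $k-1$, and take the cover for a radius $r\ge1$. Its sets have size bounded in terms of $r$ and $\Delta$. Put

$$\psi_{ic}=\min\{r,\mathrm{dist}(i,[N]\setminus S_c)\}.$$

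Every $r$-ball lies in some set, so $\|\psi_i\|\ge r$. For adjacent $i,j$, the vectors $\psi_i$ and $\psi_j$ differ in at most $2k$ entries, each by at most one. Normalizing and using (1) gives $M(\mathcal S)\le k\Delta/r^2$. Since $r$ is arbitrary, replication $k$ scales.

Conversely, suppose that replication $k$ scales. Given $r\ge1$, take layouts of bounded memory $m$ with $M(\mathcal S)<1/(2kr^2)$, and let $\xi_i$ be as in Lemma 3.2. Each entry of $W[G]$ is at most its norm, so adjacent blocks satisfy

$$\|\xi_i-\xi_j\|\le\sqrt{2M(\mathcal S)}<\frac1{r\sqrt k}.$$

Every $i$ has a client $c$ with $\xi_{ic}\ge1/\sqrt k$. Then $\xi_{jc}>0$ for all $j$ within distance $r$ of $i$, so this ball lies in $S_c$.

Split each $S_c$ into its connected components. The pieces have diameter less than $m$, and every vertex lies in at most $k$ of them. Balls are connected, so each $r$-ball still lies within one piece. Hence the asymptotic dimension is at most $k-1$. ∎
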